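\documentclass[11pt,a4paper]{article}

\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{times}

\newtheorem{thr}{\quad Theorem}
\newtheorem{lem}{\quad Lemma}
\newtheorem{cor}{\quad Corollary}
\newtheorem{defin}{\quad Definition}
\newtheorem{que}{\quad Question}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\mathrm{Tr}}


\title{The Upper Bound Conjecture for Separating Reed-Solomon Codes Holds Asymptotically in Characteristic Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Reed-Solomon code of length $n=q-1$ and dimension $\lceil n/(w_1w_2)\rceil$ is $(w_1,w_2)$-separating,
and the Upper Bound Conjecture of Kim, Sin and Song says that no larger dimension is possible.
We construct pairs of coalitions which prove this asymptotically in characteristic two. If $q$ is a power
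of two and $w_1w_2$ is large in terms of $\eps$ alone, then a $(w_1,w_2)$-separating Reed-Solomon code of
length $n=q-1$ has dimension $k\le\lceil(1+\eps)n/(w_1w_2)\rceil$. No divisibility relation among
$k,q,w_1,w_2$ is assumed. In each fixed odd characteristic we obtain the same bound, again for large
$w_1w_2$, when $k-1$ divides $q$.
\end{abstract}

%
%
\section{Introduction}

In digital fingerprinting \cite{boneh}, every user holds a codeword, and a coalition of users can forge a new
word by mixing their symbols. For a nonempty subset $U$ of a code, the \textit{descendant set}
$\mathrm{desc}\,U$ consists of the words that agree, in each coordinate, with at least one member of $U$.

\begin{defin}
A code $C$ is $(w_1,w_2)$-separating if $\mathrm{desc}\,U\cap\mathrm{desc}\,V=\varnothing$ for all disjoint
$U,V\subset C$ with $1\le|U|\le w_1$ and $1\le|V|\le w_2$. It is $w$-IPP if any family of coalitions of size
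at most $w$ that have a common descendant also have a common member.
\end{defin}

A $w$-IPP code is clearly $(w,w)$-separating. The standard way to obtain separation is through the minimum
distance.

\begin{thr}\label{t:dist}
(\cite{coh}) A code of length $n$ and minimum distance $d>n(1-\frac{1}{w_1w_2})$ is $(w_1,w_2)$-separating.
\end{thr}

Likewise $d>n(1-\frac1{w^2})$ implies $w$-IPP \cite{stad}. For $1\le k\le q-1$, let $RS_k(q)$ be the
Reed-Solomon code obtained by evaluating the polynomials of degree less than $k$ over $\F_q$ on $\F_q^*$.
It has length $n=q-1$, minimum distance $d=n-k+1$ and $M=q^k$ codewords. All Reed-Solomon codes in this paper
have this length. Silverberg, Staddon and Walker \cite{sil} asked whether the distance condition is
necessary for Reed-Solomon codes.

\begin{que}
Does every $w$-IPP Reed-Solomon code have $d>n(1-\frac1{w^2})$?
\end{que}

Kim, Sin and Song \cite{kim} formulated a stronger version and called it the Upper Bound Conjecture.

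\begin{que}
Does every $(w_1,w_2)$-separating Reed-Solomon code have $M\le q^{\lceil\frac{n}{w_1w_2}\rceil}$?
\end{que}

By Theorem \ref{t:dist} no smaller bound can hold. The known positive answers depend on arithmetic
relations among the parameters. Fernandez, Cotrina, Soriano and Domingo \cite{fer} settled the case
$k-1\mid q-1$. For $w_1=w_2=w$, Moreira, Fern\'andez and Soriano \cite{mor} settled the cases $w\mid q$
and $w^2\ge q-1$. The cases $w_1w_2\mid q-1$ and $w_1w_2\mid q$ appear in \cite{kim}, together with the
following result. Here $p$ is the characteristic, $r_i=\lfloor\log_pw_i\rfloor$ and $v_i=w_i/p^{r_i}$.

\begin{thr}\label{t:kim}
(Theorem 5 in \cite{kim}) The answer to Question 2 is positive for $RS_k(q)$ when $k-1\mid q$ and one of the
inequalities $(k-1)w_1w_2\ge pq$, \ $v_1v_2<p$, \ $\lfloor v_1\rfloor\lfloor v_2\rfloor\ge p$ holds.
\end{thr}

Sin and Kim \cite{sin} treated further cases in characteristic two by means of subspace subcodes. For
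arbitrary $q$ and $w_1=w_2=w$, Fernandez and Urroz \cite{urr} bounded the dimension by about $q/(2w-1)$.
In small characteristic one does better by rounding $w_1,w_2$ down to powers of $p$ in Theorem \ref{t:kim},
which gives $k\le\lceil q/p^{r_1+r_2}\rceil$. For $p=2$ this can still be almost four times the conjectured
value.

The goal of this paper is to find how far this bound can be improved. We show that in characteristic two the
factor four can be replaced by $1+o(1)$ as $w_1w_2\to\infty$, uniformly in $q$ and in the ratio $w_1/w_2$.
Thus Theorem \ref{t:dist} is asymptotically sharp there. In every fixed characteristic we also remove the three
inequalities from Theorem \ref{t:kim}, at the cost of the same factor $1+o(1)$.

The method of \cite{kim,sin} is to cover the value set of a single polynomial by a sumset or a product set.
Such a polynomial must have about as few values as its degree allows, and for some degrees there is none.
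We use instead a product of additive polynomials of different degrees, ranging over an affine space. Every
positive integer occurs as the degree of such a product when $p=2$. We then cover the field almost perfectly
by the root sets of these products.

Several ingredients are classical. Additive polynomials go back to Ore \cite{ore}. They also underlie the
obstructions to list decoding of Reed-Solomon codes in \cite{bkr,agg}, where the aim is many codewords near one
word rather than a covering of all coordinates. The covering is built by R\"odl's nibble \cite{rodl}, in the
form due to Frankl, R\"odl and Pippenger (see \cite[Section 4.7]{alon}), which we adapt so that its output is
invariant under a large subspace. Almost perfect coverings of an $\F_p$-space by sets whose size is not a power
of $p$ are familiar from the work of Kabatyanskii and Panchenko \cite{kab} on Hamming balls.

%
%
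\section{Main Results}

\subsection{Upper Bound for Separating Reed-Solomon Codes}

\begin{thr}\label{t:two}
For every $\eps>0$ there is $N=N(\eps)$ with the following property. If $q$ is a power of two, $w_1w_2\ge N$
and $RS_k(q)$ is $(w_1,w_2)$-separating, then $k-1<(1+\eps)\frac{n}{w_1w_2}$. Equivalently,
\[
M\le q^{\left\lceil\frac{(1+\eps)n}{w_1w_2}\right\rceil}.
\]
\end{thr}

We deduce this from a statement that is valid in any characteristic.

\begin{defin}
A positive integer $s$ is $p$-admissible if every digit of $s-1$ in base $p$ is $0$ or $p-1$.
\end{defin}

The integer $1$ is $p$-admissible for all $p$, and every positive integer is $2$-admissible.

\begin{thr}\label{t:gen}
Let $p$ be a prime, $s$ a $p$-admissible integer and $\eps>0$. There is $N=N(p,s,\eps)$ with the following
property. If $q$ is a power of $p$, $a\ge0$ is an integer, $sp^a<k\le q-1$, and
\[
w_1w_2\ge N,\qquad sp^aw_1w_2\ge(1+\eps)(q-1),
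\]
then $RS_k(q)$ is not $(w_1,w_2)$-separating.
\end{thr}

From now on $q$ is a power of $p$. Subspaces, dimensions, and linear and affine maps are taken over $\F_p$.

\subsection{A Sufficient Condition for Non-separation}

If $P(y)=\prod_{\gamma\in\Gamma}(y+\gamma)$ for a finite additive subgroup $\Gamma$ of a field, then
$P(y+y')=P(y)+P(y')$ \cite{ore}. Indeed, the difference of the two sides has degree less than $|\Gamma|$ in $y$
and vanishes on $\Gamma$. We apply this in the field $\F_q(x)$. The case $G=K=\{0\}$ of the next lemma contains
the additive case of Lemma 2 in \cite{kim}.

\begin{lem}\label{l:crit}
Let $G\subset\F_q[x]$ be a finite $\F_p$-space of polynomials without constant term, and let $K$ be a subspace
of $\F_q$. Suppose that $A\subset\F_q[x]$ and $B\subset\F_q$ satisfy $|A|\le w_1$, $|B|\le w_2$ and the
following conditions.
\begin{itemize}
\item[(1)] For each $f\in A$, all the polynomials $f+g$ $(g\in G)$ are non-constant, and
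$|K|\sum_{g\in G}\deg(f+g)<k$.
\item[(2)] For each $z\in\F_q$ there are $f\in A$ and $g\in G$ with $f(z)+g(z)\in B+K$.
\end{itemize}
Then $RS_k(q)$ is not $(w_1,w_2)$-separating.
\end{lem}

\textit{Proof.} By (2), $A$ and $B$ are nonempty. The sum $G+K$ is direct, so
$P(y)=\prod_{g\in G}\prod_{\kappa\in K}(y+g+\kappa)$ is additive in $y$. For $f\in A$ and $b\in B$ we get the
identity
\[
P(f)-P(b)=P(f-b)=\prod_{g\in G}\prod_{\kappa\in K}(f+g+\kappa-b)
\]
in $\F_q[x]$. By (1), both $P(f)$ and $P(f-b)$ are non-zero and have degree less than $k$. Hence $P(b)$ also has
degree less than $k$, and $P(f)\ne P(b)$. So the polynomials $P(f)$ and the polynomials $P(b)$ define two
disjoint sets of codewords, of sizes at most $w_1$ and $w_2$. By (2), for each $z$ some $P(f)$ agrees with some
$P(b)$ at $z$. These common values form a common descendant. $\Box$

\smallskip
For example, take $p=2$, $G=\{0,x^2+x\}$, $K=\{0\}$ and $f=\lambda x+t$ with $\lambda\neq0,1$. Then
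\[
P(f)-P(b)=(\lambda x+t+b)\bigl(x^2+(\lambda+1)x+t+b\bigr).
\]
This cubic has all its roots in $\F_q$ as soon as $t+b$ lies in a certain hyperplane. We need the same
behaviour for any admissible degree.

\subsection{Spaces of Split Additive Polynomials}

An \textit{additive polynomial} is one of the form $u(x)=\sum_ic_ix^{p^i}$. We call $u\in\F_q[x]$
\textit{split} if it is non-zero and has $\deg u$ distinct roots in $\F_q$. A split additive polynomial is a
linear map on $\F_q$ whose image has index $\deg u$.

\begin{lem}\label{l:split}
Let $s$ be $p$-admissible and $L\ge1$. If $q$ is large enough in terms of $p,s,L$, then there are a finite
$\F_p$-space $G$ of additive polynomials over $\F_q$ and a set $\Lambda\subset\F_q^*$ of size $L$ such that, for
every $\lambda\in\Lambda$, the polynomials
\[
u_{\lambda,g}(x):=\lambda x+g(x)\qquad(g\in G)
\]
are all split and $\sum_{g\in G}\deg u_{\lambda,g}=s$.
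\end{lem}

\textit{Proof.} For $s=1$ take $G=\{0\}$. Otherwise write $s-1=\sum_{j=1}^r(p-1)p^{n_j}$ with
$0\le n_1<\dots<n_r$, and put $e_j=n_j-j+1$. Then $0\le e_1\le\dots\le e_r$.

We first work over $\mathcal O=\F_p[[\theta]]$. Let $\phi_j(x)=\prod(x-z)$, where $z$ runs over the $p^{e_j}$
polynomials in $\F_p[\theta]$ of degree less than $e_j$, including zero. This is a monic additive polynomial with
simple roots. By Hensel's lemma there is $\nu\ge1$ such that, for every $j$, each polynomial in $\mathcal O[x]$
of degree at most $p^{e_j}$ that is congruent to $\phi_j$ modulo $\theta^\nu$ has $p^{e_j}$ distinct roots in
$\mathcal O$. Set
\[
g_j=\theta^{\nu(r-j)}\phi_j\quad(1\le j\le r),\qquad \lambda_i=\theta^{\nu r+i}\quad(1\le i\le L).
\]
Let $g=c_1g_1+\dots+c_jg_j$ with $c_1,\dots,c_j\in\F_p$ and $c_j\ne0$. After division by
$c_j\theta^{\nu(r-j)}$, both $g$ and $\lambda_ix+g$ are congruent to $\phi_j$ modulo $\theta^\nu$ and have degree
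at most $p^{e_j}$. So $g\neq0$, and $\lambda_ix+g$ has degree $p^{e_j}$ and $p^{e_j}$ distinct roots in
$\mathcal O$. There are $(p-1)p^{j-1}$ such $g$ for each $j$. Together with $g=0$, the degrees of the polynomials
$\lambda_ix+g$ therefore add up to
\[
1+\sum_{j=1}^r(p-1)p^{j-1+e_j}=s.
\]

We now specialize to $\F_q$. Let $F\subset\F_p((\theta))$ be the field generated by $\theta$ and the roots of all
the polynomials $\lambda_ix+g$. It is a function field of one variable. Its full constant field is $\F_p$, because
$\F_p$ is algebraically closed in $\F_p((\theta))$. By the Hasse-Weil bound \cite[Chapter 5]{sti}, the smooth
projective curve of $F$ has $q+O(\sqrt q)$ points over $\F_q$, with a constant depending only on $F$. For large $q$
we can thus choose an $\F_q$-point at which $\theta$ and all the roots are regular, and at which none of the
following finitely many non-zero functions vanishes:
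\begin{itemize}
\item the $\lambda_i$ and their pairwise differences;
\item the leading coefficients of all $g\ne0$ and of all $\lambda_ix+g$;
\item the differences of distinct roots of each $\lambda_ix+g$.
\end{itemize}
Evaluation at this point gives $G$ and $\Lambda$. $\Box$

\smallskip
Fix $G$ and $\Lambda$ as in Lemma \ref{l:split}. Note that $|G|\le s$ and that every member of $G$ has degree at
most $s$. For $\lambda\in\Lambda$ define the subspaces
\[
T_\lambda=\bigcap_{g\in G}u_{\lambda,g}(\F_q),\qquad
X_\lambda=\{z\in\F_q\mid g(z)\in T_\lambda\text{ for all }g\in G\}.
\]
Their indices in $\F_q$ are at most $s^s$ and $s^{s^2}$, respectively. If $z\in X_\lambda$ and $g,h\in G$, then
$u_{\lambda,g}(z)=u_{\lambda,h}(z)+(g-h)(z)$ lies in $u_{\lambda,h}(\F_q)$. Hence
\begin{equation}\label{e:inv}
u_{\lambda,g}(X_\lambda)\subset T_\lambda\qquad(g\in G).
\end{equation}
The next lemma shows that the spaces $X_\lambda$ are nearly pairwise transversal.

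\begin{lem}\label{l:ind}
There is a constant $C_1$, depending only on $p$ and $s$, such that for each $\lambda\in\Lambda$ we have
$X_\lambda+X_\mu=\F_q$ for all but at most $C_1$ elements $\mu\in\Lambda$.
\end{lem}

\textit{Proof.} Take orthogonal complements with respect to $\Tr(yz)$, where $\Tr$ is the trace to $\F_p$. The
equality fails exactly when $X_\lambda^\perp\cap X_\mu^\perp\ne\{0\}$. Since $|X_\lambda^\perp|\le s^{s^2}$, it is
enough to fix $\xi\in\F_q^*$ and to bound the number of $\mu$ with $\xi\in X_\mu^\perp$.

Let $Q$ be the largest power of $p$ not exceeding $s$. An additive polynomial $u=\sum_ic_ix^{p^i}$ of degree at
most $Q$ has the adjoint map $u^*(y)=\sum_i(c_iy)^{p^{-i}}$ on $\F_q$. Its $Q$th power is given by the polynomial
$\tilde u(y)=\sum_i(c_iy)^{Q/p^i}$. We have $u(\F_q)^\perp=\ker u^*$, and $(u^{-1}(T))^\perp=u^*(T^\perp)$ for
every subspace $T$. Therefore
\[
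X_\mu^\perp=\sum_{g,h\in G}g^*(\ker u_{\mu,h}^*).
\]
So if $\xi\in X_\mu^\perp$, there are $y_{g,h}\in\F_q$ such that
\begin{equation}\label{e:xi}
\xi^Q=\sum_{g,h\in G}\tilde g(y_{g,h}),\qquad \tilde u_{\mu,h}(y_{g,h})=0.
\end{equation}
Let $h_0$ denote the coefficient of $x$ in $h$. Then $\tilde u_{\mu,h}(y)=(\mu+h_0)^Qy^Q+R_h(y)$, where $R_h$ has
degree less than $Q$ and does not depend on $\mu$. Also $\mu+h_0\ne0$ for $\mu\in\Lambda$, because $u_{\mu,h}$ has
simple roots.

Take an indeterminate $\tau_h$ for each $h\in G$ and form
\[
\Phi\bigl((\tau_h)_{h}\bigr)=\prod\Bigl(\xi^Q-\sum_{g,h\in G}\tilde g(y_{g,h})\Bigr),
\]
where each $y_{g,h}$ runs independently through the $Q$ roots of $y^Q+\tau_hR_h(y)$, counted with multiplicity.
The product has total degree at most $\Delta:=Q^{|G|^2+1}$ in these roots, and it is symmetric in the roots
belonging to each $h$. By the theorem on symmetric polynomials, $\Phi$ is a polynomial over $\F_q$ in the
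$\tau_h$, of total degree at most $\Delta$. When all $\tau_h$ are zero, all the roots are zero, so
$\Phi(0)=\xi^\Delta\ne0$. It follows that
\[
\Phi\bigl(((\mu+h_0)^{-Q})_h\bigr)\prod_{h\in G}(\mu+h_0)^{Q\Delta}
\]
is a polynomial in $\mu$ of degree $|G|Q\Delta$ with leading coefficient $\xi^\Delta$. By (\ref{e:xi}) it vanishes
at every $\mu\in\Lambda$ with $\xi\in X_\mu^\perp$. Hence there are at most $|G|Q\Delta$ such $\mu$. $\Box$

\subsection{Covering the Field by Root Sets}

Let $c$ be a positive integer and put $D=cs$. Later $c$ will carry the leading digits of $w_2$. The space
$\bigcap_{\lambda\in\Lambda}T_\lambda$ has index at most $s^{sL}$, so for large $q$ we can choose distinct elements
$\beta_1=0,\beta_2,\dots,\beta_c$ in it. For $\lambda\in\Lambda$ and $t\in T_\lambda$ define the \textit{block}
\[
Z(\lambda,t)=\{z\in\F_q\mid u_{\lambda,g}(z)=t+\beta_j\text{ for some }g\in G,\ 1\le j\le c\}.
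\]
Blocks with different pairs $(\lambda,t)$ are counted as different.

Choose linear maps $\sigma_{\lambda,g}:T_\lambda\to\F_q$ with $u_{\lambda,g}(\sigma_{\lambda,g}(t))=t$. For each of
the $D$ triples $\iota=(g,j,\kappa)$ with $\kappa\in\ker u_{\lambda,g}$, put
\[
\pi_{\lambda,\iota}(t)=\sigma_{\lambda,g}(t+\beta_j)+\kappa.
\]
These are injective affine maps $T_\lambda\to\F_q$, and $Z(\lambda,t)$ is the set of their values at $t$.
Give $Z=Z(\lambda,t)$ the \textit{weight}
\[
\omega(Z)=\frac{q}{LD|T_\lambda|}.
\]
Let $\rho(z)$ be the sum of $\omega(Z(\lambda,t))$ over all $(\lambda,t,\iota)$ with $\pi_{\lambda,\iota}(t)=z$.

\begin{lem}\label{l:blocks}
The following hold, with implied constants depending only on $p,s,c$.
\begin{itemize}
\item[(1)] The total weight is $q/D$, each block has weight $O(1/L)$, and each point lies in at most $LD$ blocks.
\item[(2)] $\rho(z)=O(1)$ for all $z$, and $\sum_{z\in\F_q}(\rho(z)-1)^2=O(q/L)$.
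\item[(3)] Two distinct points lie in at most $D^2$ common blocks.
\item[(4)] The blocks with fewer than $D$ points have total weight $O(1)$.
\end{itemize}
\end{lem}

\textit{Proof.} Part (1) follows from $q/|T_\lambda|\le s^s$ and the injectivity of the maps $\pi_{\lambda,\iota}$.

For (2), write $\rho=\frac1L\sum_\lambda\rho_\lambda$, where
\[
\rho_\lambda(z)=\frac{q}{D|T_\lambda|}\,\bigl|\{(t,\iota)\mid\pi_{\lambda,\iota}(t)=z\}\bigr|
=\frac{qc}{D|T_\lambda|}\,\bigl|\{g\in G\mid u_{\lambda,g}(z)\in T_\lambda\}\bigr|.
\]
Regard $z$ as uniformly random. The first expression shows that $\rho_\lambda$ has mean $1$ and takes values in
$[0,s^s]$. The second expression and (\ref{e:inv}) show that $\rho_\lambda(z)$ depends only on $z+X_\lambda$.
If $X_\lambda+X_\mu=\F_q$, then the map $\F_q\to\F_q/X_\lambda\times\F_q/X_\mu$ is onto, so $\rho_\lambda$ and
$\rho_\mu$ are independent. By Lemma \ref{l:ind}, the variance of $\rho$ is at most $C_1s^{2s}/L$.

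If $z,z'\in Z(\lambda,t)$, then for some $g,j,g',j'$ we have
\begin{equation}\label{e:pair}
\lambda z+g(z)-\beta_j=t=\lambda z'+g'(z')-\beta_{j'}.
\end{equation}
For $z\ne z'$, the quadruple $(g,j,g',j')$ determines $\lambda$ and then $t$. This proves (3).

A block with fewer than $D$ points contains a point $z=z'$ satisfying (\ref{e:pair}) with $(g,j)\ne(g',j')$.
Then $(g-g')(z)=\beta_j-\beta_{j'}$, which forces $g\ne g'$. At most $sD^2$ points $z$ satisfy an equation of this
kind, so (4) follows from $\rho=O(1)$. $\Box$

\smallskip
These are the usual hypotheses of the nibble. An almost perfect covering is not sufficient for Lemma \ref{l:crit},
however: the chosen values of $t$ must form a union of cosets of a large subspace. We obtain this by letting the
random choices depend only on a short linear hash of $t$.

\begin{lem}\label{l:cover}
Let $s$ be $p$-admissible, $c\ge1$ and $\eps>0$. There are integers $L$ and $\ell$, depending only on
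$p,s,c,\eps$, such that the following holds for all sufficiently large $q$ and the blocks constructed above.
There are sets $E_\lambda\subset T_\lambda$ $(\lambda\in\Lambda)$ and $Y\subset\F_q$, all of them unions of cosets
of one subspace $W\subset\F_q$ of codimension at most $\ell$, such that
\[
\F_q=Y\cup\bigcup_{\lambda\in\Lambda}\bigcup_{t\in E_\lambda}Z(\lambda,t),\qquad
|Y|+\sum_{\lambda\in\Lambda}|E_\lambda|\le(1+\eps)\frac qD.
\]
\end{lem}

\textit{Proof.} Choose $\eta>0$ and then an integer $R\ge1$ so that
\[
\frac{\eta}{1-\exp(-\eta)}+D\exp(-\eta R)\le1+\frac\eps3.
\]
Put $y_i=\exp(-\eta i)$ and $\alpha_i=\eta y_i^{1-D}$.

Start with $Y_0=\F_q$. In round $i=0,\dots,R-1$ some blocks are \textit{marked}. A block is \textit{selected} in
this round if it is marked in this round and contained in $Y_i$. We obtain $Y_{i+1}$ from $Y_i$ by removing the
points of all selected blocks, which may overlap. At the end, let $Y=Y_R$, and let $E_\lambda$ be the set of $t$
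for which $Z(\lambda,t)$ was selected in some round. The covering property then holds for any choice of marks.
We call $|Y|+\sum_\lambda|E_\lambda|$ the \textit{cost}.

\smallskip
\textit{Step 1: Independent marks.} Mark each block $Z$ in round $i$ with probability $\alpha_i\omega(Z)$,
independently over all blocks and rounds. This number is at most $1$ when $L$ is large. In this step, $o(\cdot)$
refers to $L\to\infty$, uniformly in $q$ and in the choice of $G$, $\Lambda$ and the $\beta_j$. Note that $q>L$.

We claim that for $0\le i\le R$ there is a non-random set $S_i\subset\F_q$ with $|\F_q\setminus S_i|=o(q)$ such
that, for each fixed $v\ge1$,
\begin{equation}\label{e:claim}
\Pr[I\subset Y_i]=y_i^v+o(1)\quad\text{uniformly over }I\subset S_i,\ |I|=v.
\end{equation}
For $i=0$ take $S_0=\F_q$. Assume the claim for some $i<R$, and call a block \textit{good} if it consists of $D$
distinct points of $S_i$. By Lemma \ref{l:blocks}(2) and (4), the other blocks have total weight $o(q)$. Let
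$\rho'(z)$ be the total weight of the blocks through $z$ that are not good. The average of
$|\rho(z)-1|+\rho'(z)$ over $\F_q$ is $o(1)$. By Markov's inequality there is $\delta=o(1)$ such that
\[
S_{i+1}:=\{z\in S_i\mid|\rho(z)-1|+\rho'(z)\le\delta\}
\]
omits only $o(q)$ points. The good blocks through any point of $S_{i+1}$ have total weight $1+o(1)$.

Take $I\subset S_{i+1}$ with $|I|=v$, and let $\mathcal B$ be the set of good blocks that meet $I$ in exactly one
point. By Lemma \ref{l:blocks}(1) and (3), $\mathcal B$ has total weight $v+o(1)$, and the remaining blocks that
meet $I$ have total weight $o(1)$. Let $\Sigma$ be the total weight of the blocks of $\mathcal B$ contained in
$Y_i$. Given $Y_i\supset I$, the set $I$ survives round $i$ with probability
\[
\prod_{Z\subset Y_i,\ Z\cap I\ne\varnothing}(1-\alpha_i\omega(Z))=\exp(-\alpha_i\Sigma)+o(1).
\]
Each $Z\in\mathcal B$ has $|I\cup Z|=v+D-1$. By Lemma \ref{l:blocks}(3), for each $Z\in\mathcal B$ at most $vD^3$
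blocks $Z'\in\mathcal B$ share with $Z$ a point outside $I$. So the sum of $\omega(Z)\omega(Z')$ over such pairs is
$o(1)$. All other pairs have $|I\cup Z\cup Z'|=v+2D-2$. The induction hypothesis now gives
\[
\E[\Sigma\mid I\subset Y_i]=vy_i^{D-1}+o(1),\qquad \E[\Sigma^2\mid I\subset Y_i]=v^2y_i^{2D-2}+o(1).
\]
The conditional variance is thus $o(1)$, and Chebyshev's inequality yields
\[
\Pr[I\subset Y_{i+1}]=y_i^v\exp(-\alpha_ivy_i^{D-1})+o(1)=y_{i+1}^v+o(1).
\]
This proves the claim.

By (\ref{e:claim}), the expected number of blocks selected in round $i$ is
\[
\alpha_i\sum_Z\omega(Z)\Pr[Z\subset Y_i]=\eta y_i\frac qD+o(q),
\]
and $\E|Y_R|=y_Rq+o(q)$. The expected cost is therefore at most $(1+\eps/3)q/D+o(q)$. Fix $L$ so large that it is
at most $(1+2\eps/3)q/D$. In the remaining steps, \textit{bounded} means bounded in terms of $p,s,c,\eps$.

\smallskip
\textit{Step 2: Hashed marks.} Call the list of the $R$ marking decisions for a block its \textit{label}. The
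distribution of the label of $Z(\lambda,t)$ depends only on $\lambda$.

Whether $z\in Y_{i+1}$ is determined by the labels of the at most $LD$ blocks through $z$, and by the membership in
$Y_i$ of $z$ and of the points of these blocks. By induction on $i$, there is a bounded $J$ such that each event
``$z\in Y$'' and each event ``$t\in E_\lambda$'' is determined by the labels of a fixed set of at most $J$ blocks.
The cost is the sum of the indicators of at most $(L+1)q$ such events.

Choose a bounded integer $m$ with $(L+1)J^2p^{-m}\le\eps/(3D)$. Take a uniformly random linear map
$\psi:\F_q\to\F_p^m$. Independently, for each pair in $\Lambda\times\F_p^m$, draw a label from the distribution
belonging to its first coordinate. Give $Z(\lambda,t)$ the label drawn for $(\lambda,\psi(t))$.

For $t\ne t'$ we have $\Pr[\psi(t)=\psi(t')]=p^{-m}$. So for a fixed set of at most $J$ blocks, the pairs
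$(\lambda,\psi(t))$ are distinct with probability at least $1-J^2p^{-m}$. Conditionally on this, their labels have
the same joint distribution as in Step 1. Hence the probability of each of the events above changes by at most
$J^2p^{-m}$, and the expected cost is now at most $(1+\eps)q/D$. Fix $\psi$ and the labels so that the cost is at
most this value.

\smallskip
\textit{Step 3: Invariance.} Define the \textit{level} of $S\subset\F_q$ as the codimension of its stabilizer
$\{z\in\F_q\mid S+z=S\}$. Complements have the same level, and the level of a union or an intersection is at most
the sum of the levels. Let $\pi:T_\lambda\to\F_q$ be an injective affine map with linear part $\pi_0$.
\begin{itemize}
\item If $S\subset T_\lambda$ is nonempty, then its stabilizer $V$ lies in $T_\lambda$, and $\pi(S)$ is stable
under $\pi_0(V)$. So the level of $\pi(S)$ is at most that of $S$.
\item If $S\subset\F_q$ has stabilizer $V$, then $\pi^{-1}(S)$ is stable under $\pi_0^{-1}(V)$. So its level is at
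most the level of $S$ plus the codimension of $T_\lambda$.
\end{itemize}
The set of $t$ for which $Z(\lambda,t)$ is marked in round $i$ is stable under $T_\lambda\cap\ker\psi$, so it has
bounded level. The set of $t$ selected in round $i$ is its intersection with the $D$ sets
$\pi_{\lambda,\iota}^{-1}(Y_i)$. The set $Y_{i+1}$ is obtained from $Y_i$ by removing the images of the selected
sets under the $LD$ maps $\pi_{\lambda,\iota}$. By induction on $i\le R$, all these sets have bounded level, and
hence so do $Y$ and the $E_\lambda$. Let $W$ be the intersection of the stabilizers of these $L+1$ sets. $\Box$

\subsection{Proofs of the Upper Bounds}

By keeping only the leading digits of an integer in base $p$, we see that for every $\gamma>0$ there is
$c_0(p,\gamma)$ such that each positive integer $v$ satisfies
\begin{equation}\label{e:round}
cp^b\le v\le(1+\gamma)cp^b\quad\text{for some integers }1\le c\le c_0(p,\gamma),\ b\ge0.
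\end{equation}

\textit{Proof of Theorem \ref{t:gen}.} By symmetry, assume $w_1\ge w_2$. If $q\le w_1$, apply Lemma \ref{l:crit}
with $G=K=B=\{0\}$ and $A=\{x-t\mid t\in\F_q\}$. Otherwise $q>w_1\ge\sqrt N$, so by the choice of $N$ we may take
$q$ and $w_1$ as large as we wish in terms of $p,s,\eps$.

Choose $0<\gamma\le1$ with $(1+\gamma)^3\le1+\eps$. We may assume $q\le(1+\gamma)(q-1)$. Take $c$ and $b$ from
(\ref{e:round}) for $v=w_2$, and put $D=cs$. Then
\[
Dp^{a+b}w_1\ge\frac{sp^aw_1w_2}{1+\gamma}\ge(1+\gamma)q.
\]
Let $m$ be the least non-negative integer with $Dp^mw_1\ge(1+\gamma)q$. Thus $m\le a+b$.

Apply Lemma \ref{l:cover} with $\gamma$ in place of $\eps$. Since $c\le c_0(p,\gamma)$, both $\ell$ and the
required size of $q$ are bounded in terms of $p,s,\eps$. Fix $\lambda_0\in\Lambda$. The space $W\cap\lambda_0W$ has
at least $qp^{-2\ell}$ elements. If $m\ge1$, the minimality of $m$ gives
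\[
p^m<\frac{2pq}{w_1}\le qp^{-2\ell},
\]
because $w_1$ is large. So in all cases $W\cap\lambda_0W$ contains a subspace $H$ of dimension $m$. The sets
$E_\lambda$ and $\lambda_0Y$ are unions of cosets of $H$. Write $H=K\oplus B_0$ with $\dim K\le a$ and
$\dim B_0\le b$, and put
\[
B=\{\beta_1,\dots,\beta_c\}+B_0.
\]
Let $A$ consist of one polynomial $\lambda x-t_0$ for each $\lambda\in\Lambda$ and each coset
$t_0+H\subset E_\lambda$, and one polynomial $\lambda_0x-t_0$ for each coset $t_0+H\subset\lambda_0Y$. Then
\[
|A|\le\frac{(1+\gamma)q}{Dp^m}\le w_1,\qquad |B|\le cp^b\le w_2.
\]

It remains to check the conditions of Lemma \ref{l:crit}. For $f=\lambda x-t_0\in A$, the polynomials
$f+g=u_{\lambda,g}-t_0$ are non-constant, and
\[
|K|\sum_{g\in G}\deg(f+g)=|K|s\le sp^a<k.
\]
This is condition (1). For condition (2), suppose first that $z\in Z(\lambda,t)$ with $t\in E_\lambda$. Take
$f=\lambda x-t_0\in A$ with $t\in t_0+H$. For some $g$ and $j$ we have
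\[
f(z)+g(z)=\beta_j+(t-t_0)\in\beta_j+H\subset B+K.
\]
Any other $z$ lies in $Y$. Then some $f=\lambda_0x-t_0\in A$ has $f(z)\in H$, and $H\subset B+K$ since
$\beta_1=0$. Here we take $g=0$. Lemma \ref{l:crit} now shows that $RS_k(q)$ is not $(w_1,w_2)$-separating. $\Box$

\smallskip
\textit{Proof of Theorem \ref{t:two}.} Choose $\gamma>0$ with $(1+\gamma)^2\le1+\eps$. Every positive integer is
$2$-admissible, so we can let $N$ be the largest of the numbers $N(2,s,\gamma)$ with $s\le c_0(2,\gamma)$. Suppose
that $w_1w_2\ge N$ and $(k-1)w_1w_2\ge(1+\eps)n$. By (\ref{e:round}) there are $s\le c_0(2,\gamma)$ and $a\ge0$
with $s2^a\le k-1\le(1+\gamma)s2^a$. Then $s2^aw_1w_2\ge(1+\gamma)n$, and Theorem \ref{t:gen} shows that $RS_k(q)$
is not $(w_1,w_2)$-separating. $\Box$

\smallskip
Theorems \ref{t:dist} and \ref{t:two} together determine the optimal dimension asymptotically.

\begin{cor}
Let $q$ be a power of two and $w_1w_2\ge N(\eps)$. The largest $k$ for which $RS_k(q)$ is $(w_1,w_2)$-separating
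satisfies
\[
\left\lceil\frac{n}{w_1w_2}\right\rceil\le k\le\left\lceil\frac{(1+\eps)n}{w_1w_2}\right\rceil.
\]
\end{cor}

Since $w$-IPP implies $(w,w)$-separation, we also get an asymptotic answer to Question 1.

\begin{cor}
Let $q$ be a power of two and $w^2\ge N(\eps)$. If $RS_k(q)$ is $w$-IPP, then $d>n(1-\frac{1+\eps}{w^2})$.
\end{cor}

The case $s=1$ of Theorem \ref{t:gen} is an asymptotic form of Theorem \ref{t:kim} without its three inequalities.

\begin{cor}
Let $q$ be a power of $p$, $k-1\mid q$ and $w_1w_2\ge N(p,1,\eps)$. If $RS_k(q)$ is $(w_1,w_2)$-separating, then
$k-1<(1+\eps)\frac n{w_1w_2}$.
\end{cor}

Finally, we note that the value set method of \cite{kim,sin} cannot give Theorem \ref{t:two}, whichever polynomial
is used. Let $q$ be an odd power of two and $k=4$. After affine changes, a cubic has the form
$f(x)=x^3+\alpha x$. If $f(x)=f(y)$ with $x\ne y$, then $x^2+xy+y^2=\alpha$. The left side is the norm form of
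$\F_{q^2}$, so this equation has at most $q+1$ solutions. By the Cauchy-Schwarz inequality, $f$ takes at least
$\lceil q^2/(2q+1)\rceil=q/2$ values on $\F_q$. Polynomials of degree one or two also take at least $q/2$ values.
Covering the values on $\F_q^*$ by a sumset or a product set thus requires $w_1w_2\ge q/2-1$. By Theorem
\ref{t:two}, separation already fails at $w_1w_2=(1+o(1))q/3$.

%
%
\section{Conclusion and Further Works}

For Reed-Solomon codes of length $q-1$ in characteristic two, we determined the largest dimension compatible with
$(w_1,w_2)$-separation, up to rounding and a factor that tends to $1$ as $w_1w_2\to\infty$. In this range the
minimum distance criterion loses asymptotically nothing, for separation and for IPP alike.

The exact form of Question 2 is not decided here, and our theorems say nothing when $w_1w_2$ is small. The covering
in Lemma \ref{l:cover} is probabilistic, and we have not estimated $N(\eps)$. An explicit covering with a good
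error term would be of interest.

The only obstacle to Theorem \ref{t:two} in a fixed odd characteristic is Lemma \ref{l:split}. Each new dimension
of $G$ adds $(p-1)p^{j-1}$ polynomials of the same degree, which is why only the digits $0$ and $p-1$ occur.
We do not know whether the asymptotic bound holds for all dimensions in odd characteristic.

\end{document}
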